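# High-Dimensional Nonparametric Change-Point Detection Without Blind Spots via Lagged Degree-Two Features

Claude

*Autonomous unpublished manuscript*

## Abstract

Scans of degree-two features locate distributional changes from a number of observations linear in the dimension $d$, but they miss every change that preserves the first two moments. We show that this restriction can be removed when the data are sampled, at any fixed interval, from a Langevin diffusion whose stationary law changes. Let $f$ be the stationary density relative to the standard Gaussian. One combination $M(f)$ of the lag-zero and lag-one second moments is always positive semidefinite. Its range is exactly the span of the directions in which $f$ varies, and its trace dominates the squared total variation distance to the Gaussian. As a first consequence, the minimax error for locating a change of total variation size $\kappa$ from the Gaussian to an unknown rapidly mixing law is of order $\min\{n,d\kappa^{-4}\}$. No bound on smoothness, rank or sparsity is needed, whereas for independent data the same problem has error at least $n/2$. Second, suppose all segment densities are unknown and bounded above and below. We recover all changes, measured in a projected bounded-Lipschitz metric, from spacing linear in $d$ up to logarithms, and localize them at the optimal rate $\kappa^{-2}$. The cost is $O(nd^2)$ plus a search whose size does not depend on $d$, however many moments the changes preserve.

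## 1 Introduction

A nonparametric change-point method should respond to any change in the law of the data. In high dimension this aim conflicts with statistical and computational efficiency. Zhang and Chen (2026) obtain efficiency by keeping only the degree-two projection of the density. For densities bounded relative to a product reference measure, they detect a rank-$r$ projected jump of size $\kappa$ once the spacing is of order $rd\kappa^{-2}\log(nd)$. They also identify three limitations. Changes orthogonal to the quadratics cannot be seen, the jump must have low rank, and sharp localization is proved only for independent observations.

For independent data the first limitation is hard to avoid. No sample size suffices to detect all changes of a given total variation size. Even a change along one unknown direction, if it preserves $k$ moments, forces a statistical-query algorithm to use accuracy $d^{-\Omega(k)}$ or $\exp(d^{\Omega(1)})$ queries (Diakonikolas, Kane and Stewart, 2017). Temporal dependence is usually treated as one more difficulty.

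We show that dependence can instead remove these barriers. Our observations are snapshots of an overdamped Langevin diffusion, the standard model of a system fluctuating in a potential. Every departure from the Gaussian law changes how fast this diffusion forgets its position. Even oscillations too fine to affect any low-order moment act as obstacles and slow it down. After a correction for the variance, the effect always has the same sign, so contributions from different polynomial degrees cannot cancel. They all appear in one $d\times d$ matrix.

**Contributions.** There are three main results.

1. We construct a lagged degree-two feature matrix whose mean sees the whole density (Theorem 2.1). It controls total variation and identifies the non-Gaussian subspace, with constants independent of $d$.
2. We determine the minimax localization error, $\min\{n,d\kappa^{-4}\}$ up to constants, for a total variation change away from the reference law (Theorem 5.1). An $O(nd)$ scan attains it.
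3. For multiple changes between unknown densities, we prove exact recovery of their number and $\kappa^{-2}$ localization under dependence, with no assumption on the rank or degree of the jumps (Theorem 5.2). The linear dependence on $d$ and the localization rate are optimal, and total variation cannot replace the projected metric in this setting (Theorem 5.3).

**Related work.** Kernel density scans detect general changes at a cost exponential in $d$ (Madrid Padilla et al., 2022). The closest recent work is by Luo et al. (2026), who detect changes in moments through a fixed order $k$. They allow general mixing, which is broader than our model. Their method uses tensor operator norms and requires spacing at least of order $d^{k/2}$ for a fixed jump. Here the exponent of $d$ is one for every $k$.

Dynamics are known to circumvent computational barriers for discrete graphical models (Gaitonde, Moitra and Mossel, 2025). Lagged covariances are a classical tool for source separation and for finding slow molecular coordinates (Molgedey and Schuster, 1994; Pérez-Hernández et al., 2013). The slowing of diffusion by a rough potential goes back to Lifson and Jackson (1962). Gobet, Hoffmann and Reiß (2004) use spectral methods for scalar diffusions observed at low frequency.

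Our proofs borrow several ideas. The corrector in Appendix A is of the type used by Kipnis and Varadhan (1986), and is close to the Stein kernel of Courtade, Fathi and Pananjady (2019). The passage from the corrector to total variation adapts the obstacle method of Ouyang, Spector and Stockdale (2026), which Chen et al. (2026) developed in Gaussian space. We claim no novelty for that step. Searching the leading eigenspace of a matrix of bounded trace follows Diakonikolas et al. (2024), who build their matrix from membership queries. The two-stage refinement follows Zhang and Chen (2026).

## 2 Lagged degree-two density representation

### 2.1 A feature matrix with positive semidefinite mean

Let $\gamma$ be the standard Gaussian measure on $\mathbb R^d$. A coordinatewise monotone map carries $\gamma$ to the uniform measure on $[-1,1]^d$ and preserves density bounds, $L^2$ distances and total variation. We thus work with the reference measure of Zhang and Chen (2026), expressed in normal scores.

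Let $\mathcal D$ consist of the positive $C^\infty$ functions $f$ for which $\pi_f=f\gamma$ is a probability measure with finite second moment. No bound on any derivative is imposed. The Langevin diffusion of $f$ is

$$
dZ_t=\{-Z_t+\nabla\log f(Z_t)\}\,dt+\sqrt2\,dB_t. \tag{1}
$$

It does not explode and is reversible for $\pi_f$. Its semigroup is $P_t=e^{-t\mathcal L_f}$, where $\mathcal L_f\ge0$ has quadratic form $\int|\nabla u|^2d\pi_f$ on the Sobolev space $H^1(\pi_f)$, in which $C_c^\infty$ is dense. Write $\tau(f)$ for the Poincaré constant of $\pi_f$. Then $P_t$ contracts centered functions in $L^2(\pi_f)$ by $e^{-t/\tau(f)}$, and $\tau(f)\le\sup f/\inf f$. These facts can be found in Bakry, Gentil and Ledoux (2014).

Fix a sampling interval $s>0$, which may be any constant. Define

$$
H(x,y)=\frac{e^s}{2}(xy^\top+yx^\top)-(1+s)xx^\top+sI_d,\qquad M(f)=\mathbb E\,H(Z_0,Z_s), \tag{2}
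$$

where $Z$ is the stationary solution of (1). Let $\mu_v$ be the spectral measure of $x\mapsto v^\top x$ for $\mathcal L_f$. The coefficients in (2) are chosen so that

$$
v^\top M(f)v=\int\bigl\{e^{s(1-\lambda)}-1-s(1-\lambda)\bigr\}\,d\mu_v(\lambda). \tag{3}
$$

The integrand is nonnegative and vanishes only at the Gaussian relaxation rate $\lambda=1$.

To compare two unknown densities, fix an integer $r\ge1$. For a subspace $E$, let $\mathcal U(E)$ be the set of $d\times r$ matrices with columns in $E$ and operator norm at most one. Put

$$
D_r^E(f,f')=\sup_{U,\psi}\left|\int\psi(U^\top x)\{f(x)-f'(x)\}\,d\gamma(x)\right|,\qquad D_r=D_r^{\mathbb R^d}.
$$

The supremum is over $U\in\mathcal U(E)$ and 1-Lipschitz $\psi:\mathbb R^r\to[0,1]$. By the Cramér–Wold theorem, $D_r$ is a metric, already for $r=1$. The choice of $r$ therefore sets the scale on which changes are measured and excludes none of them.

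**Theorem 2.1 (Complete representation).** *There are constants $c,C>0$, depending only on $s$, such that the following hold for all $d$ and all $f,f'\in\mathcal D$.*

*(a) $M(f)\succeq0$, and $M(f)v=0$ if and only if $\partial_vf\equiv0$.*

*(b) $\operatorname{tr}M(f)\ge c\,\mathrm{TV}(\pi_f,\gamma)^2$.*

*(c) If $L^{-1}\le f\le L$, then*

$$
cL^{-1}\|f-1\|_{L^2(\gamma)}^2\le\operatorname{tr}M(f)\le CL\|f-1\|_{L^2(\gamma)}^2\le CL^2 .
$$

*(d) If $v^\top M(f)v\le\theta$ and $v^\top M(f')v\le\theta$ for all unit vectors $v\perp E$, then*

$$
D_r^E(f,f')\ge D_r(f,f')-C\sqrt{r\theta}.
$$

The proof is in Appendix A. Part (c) involves the full $L^2$ norm, with no polynomial projection. Parts (c) and (d) together show that every change of size $\kappa$ in $D_r$ is visible in a leading eigenspace of dimension $O(\kappa^{-2})$.

For example, let $f(x)=1+\psi(v^\top x)$, where $|v|=1$, $|\psi|\le1/2$, and $\psi$ is orthogonal under the Gaussian weight to all polynomials of degree at most $k$. All moments through order $k$ are Gaussian, and this is the hard family of Diakonikolas, Kane and Stewart (2017). Yet $M(f)$ is a multiple of $vv^\top$ with eigenvalue of order $\|\psi\|_2^2$, uniformly in $k$.

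### 2.2 Piecewise dynamics and jumps

Let $0=\eta_0<\eta_1<\dots<\eta_{K+1}=n$ and $f_0,\dots,f_K\in\mathcal D$, and write $\pi_k=\pi_{f_k}$. A single continuous path $Z$ starts from $\pi_0$ and follows (1) with $f=f_k$ during the time segment $[s\eta_k,s\eta_{k+1}]$. We observe

$$
X_i=Z_{si},\qquad i=1,\dots,n.
$$

The path is not restarted at a change, since a restart would reveal the location through a break in the autocorrelation. Set

$$
\kappa_k=D_r(f_{k-1},f_k),\qquad\Delta=\min_{1\le k\le K+1}(\eta_k-\eta_{k-1}).
$$

For a block length $m$, let $\mathcal B_j=((j-1)m,jm]$ for $1\le j\le J=\lfloor n/m\rfloor$.

Below, $c$, $C$ and their indexed versions are positive constants depending only on $s$ and, where they appear, on $\tau$, $L$ and $r$.

## 3 Trace CUSUM

First consider one change, from $f_0=1$ to an unknown $f$ with $\mathrm{TV}(\pi_f,\gamma)\ge\kappa$. We allow any location $\eta\in\{0,\dots,n\}$, with $\eta=n$ meaning no change.

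Let $c_1$ be the constant in Theorem 2.1(b). Take $p=\lceil C_1d\kappa^{-4}\rceil$ with $C_1$ large, and $m=2p$. Split $\mathcal B_j$ into $p$ disjoint consecutive pairs, and let $T_j$ be the average over these pairs of

$$
\operatorname{tr}H(x,y)=e^sx^\top y-(1+s)|x|^2+sd .
$$

The estimator is

$$
\xi_j=\mathbf 1\{T_j>c_1\kappa^2/2\},\qquad
\widehat\jmath\in\operatorname*{arg\,min}_{0\le t\le J}\sum_{j\le t}(\xi_j-\tfrac12),\qquad
\widehat\eta=m\widehat\jmath. \tag{4}
$$

It takes $O(nd)$ operations. Reducing each block to one bit limits the influence of the transient that follows the change.

## 4 Multiple changes and cross-fitted refinement

Now let all densities be unknown, with $L^{-1}\le f_k\le L$ and $\kappa_k\ge\kappa$ for a given $\kappa\in(0,1]$. Distinct densities can have the same matrix $M$. We therefore use the matrices only to find a subspace, and compare histograms inside it.

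### 4.1 Comparing two blocks

Given $\delta\in(0,1)$, set

$$
\ell=\log\frac{2nd}{\delta},\qquad\theta=c_2\kappa^2,\qquad\varepsilon=c_2\kappa,
$$

$$
g=\lceil C_2\ell\rceil,\qquad p=\bigl\lceil C_2\{(d+\ell)\kappa^{-4}+\kappa^{-r-3}\}\bigr\rceil,\qquad m=2pg. \tag{5}
$$

Here $c_2$ is chosen small and then $C_2$ large. Let $1\le q\le d$ satisfy

$$
\lambda_{q+1}(M(f_k))\le\theta\quad\text{for all }k, \tag{6}
$$

with eigenvalues in decreasing order and $\lambda_{d+1}=0$. By Theorem 2.1(a) and (c), the choice $q=\min\{d,\lceil C\kappa^{-2}\rceil\}$ always satisfies (6). If each $f_k$ depends on at most $q_0$ linear forms, so does $q=q_0$.

In block $\mathcal B_j$, retain the $2p$ pairs $(X_{i-1},X_i)$ with $g$ dividing $i$. Let $\widehat M_j$ be the average of $H$ over the first $p$ pairs. Let $\widehat\pi_j$ be the empirical law of the second members of the remaining $p$ pairs.

Partition $\mathbb R^r$ into cubes of side $\varepsilon$ covering $[-R,R]^r$, where $R=\sqrt{2\log(2r/\varepsilon)}$, and one outer cell. There are at most $C\kappa^{-r-1}$ cells. The routine $\mathrm{Compare}(j,j')$ has three steps.

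1. Let $E$ be the span of the $q$ leading eigenvectors of $\widehat M_j$ and the $q$ leading eigenvectors of $\widehat M_{j'}$.
2. Take an $\varepsilon$-net of $\mathcal U(E)$ in Frobenius norm, of size at most $(C/\kappa)^{2qr}$. Let $\mathcal S$ consist of the sets $\{x:U^\top x\in A\}$, with $U$ in the net and $A$ a union of cells.
3. Return a maximizer $\widehat S$ of $\widehat\pi_{j'}(S)-\widehat\pi_j(S)$ over $\mathcal S$, the maximum value $\widehat D$, and $\widehat\mu=\{\widehat\pi_j(\widehat S)+\widehat\pi_{j'}(\widehat S)\}/2$.

For each $U$, the best $A$ is the union of the cells whose frequency increases. Unions of cells need not be enumerated.

### 4.2 Cross-fitted local refinement

**Algorithm 1 (Lagged degree-two detection).**

1. For $2\le j\le J-1$, flag $j$ if $\mathrm{Compare}(j-1,j+1)$ returns $\widehat D>\kappa/2$.
2. For each maximal run of consecutive flagged indices, let $j$ be its first index. Obtain $(\widehat S,\widehat\mu)$ from $\mathrm{Compare}(j-2,j+3)$, provided these blocks exist.
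3. For that run, output

$$
\widetilde\eta\in\operatorname*{arg\,min}_{(j-1)m\le t\le(j+1)m}\ \sum_{i=(j-1)m+1}^{t}\{\mathbf 1_{\widehat S}(X_i)-\widehat\mu\}. \tag{7}
$$

The blocks $\mathcal B_{j-1}$ and $\mathcal B_{j+2}$ separate the data that select $\widehat S$ from the data used in (7).

## 5 Theory

Define

$$
\mathcal F(\tau,\kappa)=\Bigl\{f\in\mathcal D:\ \tau(f)\le\tau,\ \int f^{-1}d\gamma\le e^{\tau d},\ \mathrm{TV}(\pi_f,\gamma)\ge\kappa\Bigr\}.
$$

The first two conditions ensure that the diffusion mixes, and that it reaches its new equilibrium in time $O(d)$. They hold whenever $\tau^{-1/2}\le f\le\tau^{1/2}$. They also hold for products of one-dimensional factors obeying those bounds.

**Theorem 5.1 (Minimax rate in total variation).** *Let $\tau\ge3$ and $0<\kappa\le1/8$. In the model of Section 3, for all $n$ and $d$,*

$$
c\min\Bigl\{n,\frac d{\kappa^4}\Bigr\}\le\inf_{\widehat\eta}\ \sup_{f\in\mathcal F(\tau,\kappa),\ 0\le\eta\le n}\mathbb E|\widehat\eta-\eta|\le C\min\Bigl\{n,\frac d{\kappa^4}\Bigr\}.
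$$

*The estimator (4) attains the upper bound. The lower bound holds already for $1/2\le f\le3/2$. If the observations are instead independent, with law $\gamma$ up to $\eta$ and $\pi_f$ afterward, the minimax error is at least $n/2$.*

Since $\eta=n$ is allowed, the proof also shows that order $d\kappa^{-4}$ post-change observations are necessary and sufficient for detection. The upper bound is proved in Appendix C and the lower bounds in Appendix D. The least favorable densities are fine checkerboards. In the limit they slow each coordinate by a relative amount $O(\kappa^2/d)$ and have no other observable effect.

**Theorem 5.2 (Multiple changes between unknown densities).** *Suppose $L^{-1}\le f_k\le L$ and $\kappa_k\ge\kappa$ for all $k$. Use the tuning (5)–(6), and assume*

$$
\Delta\ge C\{(d+\ell)\kappa^{-4}+\kappa^{-r-3}\}\,\ell ,
$$

*with $C$ so large that $\Delta\ge6m$. With probability at least $1-\delta$, Algorithm 1 returns exactly $K$ points, and*

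$$
|\widetilde\eta_k-\eta_k|\le\frac{C}{\kappa_k^{2}}\log\frac{2K}{\delta},\qquad k=1,\dots,K.
$$

*It uses $O(nd^2)+n(C/\kappa)^{2qr}$ arithmetic operations.*

The proof is in Appendix E. For $r=1$ the spacing condition is $\Delta\kappa^4\gtrsim(d+\ell)\ell$. The search costs at most $\exp\{C\kappa^{-2}\log(2/\kappa)\}$ per observation in every dimension. For densities that depend on a bounded number of linear forms, the total cost is polynomial in $n$, $d$ and $1/\kappa$.

**Theorem 5.3 (Lower bounds for unknown densities).** *Let $L\ge2$ and $0<\kappa\le c$, and consider one change with spacing at least $\Delta$, where $n\ge2\Delta$, between densities in $[L^{-1},L]$.*

*(a) If $\Delta\le cd\kappa^{-2}$, every test of no change against $\kappa_1\ge\kappa$ has worst-case error probabilities summing to at least $1/2$.*

*(b) If $n\ge2\Delta+\lceil\kappa^{-2}\rceil$, the minimax localization error over $\kappa_1\ge\kappa$ is at least $c\kappa^{-2}$.*

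*(c) If the condition $\kappa_1\ge\kappa$ is replaced by $\mathrm{TV}(\pi_0,\pi_1)\ge\kappa$, the minimax localization error is at least $(n-2\Delta)/2$.*

The proof is in Appendix F. Part (c) explains why Theorems 5.1 and 5.2 use different metrics.

## 6 Discussion and limitations

For Langevin data, degree-two statistics of consecutive observations carry information about every polynomial degree of the density. Thinning the series until it is nearly independent destroys this information. By Theorem 5.1, that loss can turn a solvable problem into an impossible one.

The results depend on the dynamics (1), which have gradient drift and additive noise of known level. Mixing alone cannot imply them, because independent sequences are mixing. Theorem 5.2 adds a lower density bound to the upper bound used by Zhang and Chen (2026), and both procedures are tuned with $\kappa$ and the class constants. Theorem 5.2 requires spacing $d\kappa^{-4}$, while Theorem 5.3 gives the lower bound $d\kappa^{-2}$. We do not know whether a polynomial-time method can close this gap, or whether the search can be made polynomial in $1/\kappa$ for all bounded densities. The constants are not optimized, and we report no experiments.

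## A Lagged representation: complete calculations

This section proves Theorem 2.1. Write $\pi=\pi_f$, $\mathcal L=\mathcal L_f$ and $M=M(f)$. Let $\mathcal N=\mathcal L_1$ be the Ornstein–Uhlenbeck operator and $Q_t=e^{-t\mathcal N}$.

### A.1 The corrector and part (a)

The function $x_v(x)=v^\top x$ lies in $H^1(\pi)$. Its spectral measure satisfies

$$
\int d\mu_v=\mathbb E_\pi x_v^2,\qquad\int\lambda\,d\mu_v=|v|^2,\qquad\int e^{-s\lambda}d\mu_v=\mathbb E\,x_v(Z_0)x_v(Z_s).
$$

Substitution in (2) proves (3).

Define the corrector $w_v=(1-\mathcal L)(1+\mathcal L)^{-1}x_v\in H^1(\pi)$. The spectral theorem gives

$$
\mathbb E_\pi[x_v\phi-\partial_v\phi]=\mathbb E_\pi[w_v\phi+\nabla w_v\cdot\nabla\phi],\qquad\phi\in H^1(\pi), \tag{8}
$$

and

$$
\|w_v\|_{H^1(\pi)}^2=\int\frac{(1-\lambda)^2}{1+\lambda}\,d\mu_v(\lambda). \tag{9}
$$

The ratio of the integrands in (3) and (9) extends to a positive continuous function on $[0,\infty]$, with value $s^2$ at $1$ and $s$ at $\infty$. Hence

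$$
c\|w_v\|_{H^1(\pi)}^2\le v^\top Mv\le C\|w_v\|_{H^1(\pi)}^2. \tag{10}
$$

Let $w=(w_{e_1},\dots,w_{e_d})$, let $W$ be its Jacobian, and set $\Theta^2=\mathbb E_\pi(|w|^2+\|W\|_{\mathrm F}^2)$. Then $c\Theta^2\le\operatorname{tr}M\le C\Theta^2$.

For $\phi\in C_c^\infty$, Gaussian integration by parts shows that the left side of (8) equals $\int\phi\,\partial_vf\,d\gamma$. Thus $w_v=0$ exactly when $\partial_vf\equiv0$. Together with (10), this proves (a). It also shows that

$$
w+\mathcal Lw=\nabla\log f \tag{11}
$$

in distributions. By elliptic regularity, $w$ is smooth and (11) holds pointwise.

### A.2 Total variation: part (b)

All $L^p$ norms in this subsection refer to $\gamma$. Let $\mathbb H=\mathbb R^d\oplus\mathbb R^{d\times d}$ with its Euclidean norm, and let $\mathsf J$ multiply its two components by $1$ and $2$. For $\phi\in L^2$, put

$$
\mathcal R\phi=(\nabla u,\nabla^2u),\qquad u=\mathcal N^{-1}(\phi-\mathbb E_\gamma\phi).
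$$

Bochner's identity $\|\nabla u\|_2^2+\|\nabla^2u\|_2^2=\|\mathcal Nu\|_2^2$ shows that $\mathcal R$ and its adjoint $\mathcal R^*$ are $L^2$ contractions. The relation $\nabla\mathcal N=(\mathcal N+1)\nabla$ gives

$$
(\mathcal N+\mathsf J)\mathcal R\phi=(\nabla\phi,\nabla^2\phi)\quad(\phi\in C_c^\infty),\qquad Q_t\mathcal R^*=\mathcal R^*e^{-t\mathsf J}Q_t. \tag{12}
$$

Write $[\phi]=\int\min(|\phi|,1)\,d\gamma$. This functional is subadditive and at most $\|\phi\|_1$. The next lemma is a vector-valued variant of the obstacle decompositions cited in Section 1.

**Lemma A.1 (Endpoint bound).** *Every $\Phi\in L^2(\gamma;\mathbb H)$ satisfies $[\mathcal R^*\Phi]\le2\|\Phi\|_1^{2/3}$.*

*Proof.* Assume $\Phi\ne0$ and fix $\lambda>0$. On $H^1(\gamma;\mathbb H)$, let $\mathcal E(V,V')=\int(\nabla V\cdot\nabla V'+\mathsf JV\cdot V')\,d\gamma$. The functional

$$
\tfrac12\mathcal E(V,V)+\int(\lambda|V|-\Phi\cdot V)\,d\gamma
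$$

is continuous, convex and coercive, so it has a minimizer $V$.

Perturbing $V$ in a direction $V'$ gives $\int\Phi\cdot V'd\gamma-\mathcal E(V,V')\le\lambda\|V'\|_1$. Rescaling $V$ gives equality at $V'=V$. By $L^1$–$L^\infty$ duality, there is a function $\Psi$ with

$$
\Phi=\Psi+(\mathcal N+\mathsf J)V,\qquad|\Psi|\le\lambda,\qquad\Psi\cdot V=\lambda|V|. \tag{13}
$$

In particular, $V$ lies in the domain of $\mathcal N$, and so in $H^2_{\rm loc}$. Put $\Omega=\{V\ne0\}$. The gradient of a Sobolev function vanishes almost everywhere on its zero set. Hence $V$, $\nabla V$ and $\nabla^2V$ vanish almost everywhere off $\Omega$, and $\Psi=\Phi$ there.

Test (13) against $V'=V/\sqrt{|V|^2+\epsilon}$. This is the gradient of a convex function evaluated at $V$, so $\nabla V\cdot\nabla V'\ge0$. Also $\mathsf JV\cdot V'\ge0$. Letting $\epsilon\downarrow0$ gives $\lambda\gamma(\Omega)\le\int_\Omega|\Phi|\,d\gamma$. Therefore

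$$
\|\Psi\|_2^2\le\lambda\int_{\Omega^c}|\Phi|\,d\gamma+\lambda^2\gamma(\Omega)\le\lambda\|\Phi\|_1.
$$

Write $V=(V^1,V^2)$ and $\partial_j^*=x_j-\partial_j$. By (12),

$$
\mathcal R^*(\mathcal N+\mathsf J)V=\sum_j\partial_j^*V_j^1+\sum_{j,k}\partial_j^*\partial_k^*V_{jk}^2,
$$

which vanishes almost everywhere off $\Omega$. Thus

$$
[\mathcal R^*\Phi]\le\gamma(\Omega)+\|\mathcal R^*\Psi\|_2\le\|\Phi\|_1/\lambda+\sqrt{\lambda\|\Phi\|_1}.
$$

Take $\lambda=\|\Phi\|_1^{1/3}$. ∎

*Proof of (b).* Let $\nu=\mathrm{TV}(\pi,\gamma)$ and $\Phi=(fw,fW)\in L^1$. Fix $t>0$ and a measurable $\phi$ with $|\phi|\le1$. By Mehler's formula, the function

$$
u=\int_t^\infty(Q_y\phi-\mathbb E_\gamma\phi)\,dy
$$

is smooth, and $(\nabla u,\nabla^2u)=\mathcal RQ_t\phi$ is bounded uniformly in $\phi$. Apply (8) with $v=e_j$ to $\partial_ju$ and sum over $j$. This gives

$$
\int(Q_tf-1)\phi\,d\gamma=\mathbb E_\pi\mathcal Nu=\int\Phi\cdot\mathcal RQ_t\phi\,d\gamma .
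$$

The truncations $\Phi\mathbf 1_{f\le k}$ lie in $L^2$ and converge to $\Phi$ in $L^1$. It follows that $Q_t\mathcal R^*(\Phi\mathbf 1_{f\le k})\to Q_tf-1$ in $L^1$ as $k\to\infty$.

Split each truncation at $f=2$. Since $f\le2(f-1)$ on $\{f>2\}$, we have $\pi(f>2)\le2\nu$. Hence

$$
\|\Phi\mathbf 1_{f\le2}\|_2\le\sqrt2\,\Theta,\qquad\|\Phi\mathbf 1_{2<f\le k}\|_1\le\Theta\sqrt{2\nu}.
$$

Use the $L^2$ contraction on the first piece. On the second, use (12), Lemma A.1 and the $L^1$ contractivity of $e^{-t\mathsf J}Q_t$. Letting $k\to\infty$ and then $t\downarrow0$ yields

$$
\nu=\int(1-f)_+\,d\gamma\le[f-1]\le\sqrt2\,\Theta+2(2\Theta^2\nu)^{1/3}.
$$

By Young's inequality the last term is at most $\nu/2+C\Theta$. So $\nu\le C\Theta$, and (10) completes the proof. ∎

### A.3 The full $L^2$ norm: part (c)

By (8),

$$
\|w_{e_j}\|_{H^1(\pi)}^2=\sup_{\phi\ne0}\frac{\bigl(\int f\,\partial_j^*\phi\,d\gamma\bigr)^2}{\|\phi\|_{H^1(\pi)}^2}.
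$$

Replacing the denominator by $\|\phi\|_{H^1(\gamma)}^2$ changes the supremum by a factor in $[L^{-1},L]$. In the orthonormal Hermite basis $(\mathsf h_\alpha)$,

$$
\partial_j^*\mathsf h_\alpha=\sqrt{\alpha_j+1}\,\mathsf h_{\alpha+e_j},\qquad\|\phi\|_{H^1(\gamma)}^2=\sum_\alpha(1+|\alpha|)\phi_\alpha^2.
$$

The modified supremum is therefore $\sum_{\alpha\ne0}(\alpha_j/|\alpha|)f_\alpha^2$. Its sum over $j$ is $\|f-1\|_2^2$, which is at most $L$. Now apply (10). ∎

### A.4 Dimension reduction: part (d)

Fix $U\in\mathcal U(\mathbb R^d)$ and $\phi(x)=\psi(U^\top x)$. By mollification we may assume that $\psi$ has bounded derivatives of all orders. Let $F$ be the column span of $\Pi_{E^\perp}U$, where $\Pi$ denotes orthogonal projection. Then $F\perp E$, $\dim F\le r$ and $\Pi_{F^\perp}U=\Pi_EU$.

For $G\sim\gamma$, define

$$
\phi_t(x)=\mathbb E\,\phi\bigl(\Pi_{F^\perp}x+e^{-t}\Pi_Fx+\sqrt{1-e^{-2t}}\,\Pi_FG\bigr).
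$$

The limit $\phi_\infty$ is a 1-Lipschitz, $[0,1]$-valued function of $(\Pi_EU)^\top x$. It is thus admissible in the definition of $D_r^E$.

Choose orthonormal coordinates whose first $\dim F$ vectors span $F$, and put $u_j=\int_0^\infty\partial_j\phi_t\,dt$ for $j\le\dim F$. The Ornstein–Uhlenbeck equation in these coordinates gives

$$
\phi-\phi_\infty=\sum_{j\le\dim F}(x_ju_j-\partial_ju_j).
$$

We bound $u$ as is usual in Stein's method (Chatterjee and Meckes, 2008). First, $|\Pi_F\nabla\phi_t|\le e^{-t}$, so $|u|\le1$. Second, Gaussian integration by parts gives

$$
\nabla\partial_j\phi_t(x)=\frac{e^{-t}}{\sqrt{1-e^{-2t}}}\,\mathbb E[G_jY],
$$

where $Y$ is the $x$-gradient of the integrand defining $\phi_t$, and $|Y|\le1$. Bessel's inequality gives $\sum_j|\mathbb E\,G_jY|^2\le1$. Integrating in $t$ yields $\|\nabla u\|_{\mathrm F}\le2$.

By (8), Cauchy–Schwarz and (10),

$$
|\mathbb E_\pi(\phi-\phi_\infty)|\le\sqrt5\,\Bigl(\sum_{j\le\dim F}\|w_{e_j}\|_{H^1(\pi)}^2\Bigr)^{1/2}\le C\sqrt{r\theta}.
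$$

The same bound holds for $f'$. Subtracting and taking the supremum over $\phi$ proves (d). ∎

## B Concentration and mixing

**Lemma B.1 (Line crossing).** *Let the observations be stationary with $\tau(f)\le\tau$. Let $\xi_1,\xi_2,\dots$ be $[0,1]$-valued functions of consecutive disjoint blocks of equal length. For $\epsilon>0$ and $h_0\ge1$,*

$$
\mathbb P\Bigl\{\exists h\ge h_0:\ \Bigl|\sum_{i\le h}(\xi_i-\mathbb E\xi_i)\Bigr|\ge\epsilon h\Bigr\}\le Ce^{-c\epsilon^2h_0}.
$$

*The same holds with the blocks counted backward in time.*

*Proof.* The blocks form a stationary Markov chain. Consecutive blocks are linked by one transition $P_s$, so the transition operator has norm at most $\rho=e^{-s/\tau}$ on centered $L^2$ functions. For such a chain, Fan, Jiang and Sun (2021, Theorem 2.1 of the arXiv version) prove that a centered sum of $h$ consecutive $[0,1]$-valued terms is sub-Gaussian with variance proxy $\frac{1+\rho}{1-\rho}\cdot\frac h4$.

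The centered partial sums $\Sigma_h$ therefore have sub-Gaussian increments for the metric $C\sqrt{|h-h'|}$. Dudley's inequality (Vershynin, 2018, Section 8.1) gives

$$
\mathbb P\bigl(\max_{h\le N}|\Sigma_h|\ge x\bigr)\le2e^{-cx^2/N}.
$$

Take $N=2^{i+1}h_0$ and $x=\epsilon2^ih_0$, and sum over $i\ge0$. This proves the bound when $\epsilon^2h_0\ge1$, and otherwise it is trivial. Reversibility gives the backward version. ∎

Suppose $L^{-1}\le f\le L$. By the min–max principle, each eigenvalue of $\mathcal L_f$ is at least $L^{-2}$ times the corresponding eigenvalue of $\mathcal N$. Hence $P_t$ has a kernel $k_t$ relative to $\pi_f$, and

$$
\|k_t\|_{L^2(\pi_f\otimes\pi_f)}^2\le\sum_{\alpha\in\mathbb N_0^d}e^{-2t|\alpha|/L^2}=(1-e^{-2t/L^2})^{-d}. \tag{14}
$$

**Lemma B.2 (Decoupling).** *Under the assumptions of Theorem 5.2, suppose $[t,t+u]$ lies in time segment $k$ and $u\ge s(g-1)$. Then*

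$$
\mathbb E\,\mathrm{TV}\bigl(\mathrm{Law}(Z_{t+u}\mid Z_y,\ y\le t),\ \pi_k\bigr)\le\beta:=\frac{\delta}{100n^2}.
$$

*Proof.* We claim that throughout segment $k$, the density of $Z_t$ relative to $\pi_k$ has squared $L^2(\pi_k)$ norm at most $2L^2$. This holds for $k=0$. If it holds in segment $k$, the squared norm at the end of that segment is at most $1+2L^2e^{-2s\Delta/L^2}\le2$. Changing the reference to $\pi_{k+1}$ multiplies it by at most $L^2$, and the next semigroup cannot increase it. The claim follows by induction.

By Cauchy–Schwarz and (14), the expected distance is at most $L\{(1-e^{-2u/L^2})^{-d}-1\}^{1/2}$. This is at most $\beta$ when $C_2$ is large. ∎

## C The trace CUSUM upper bound

**Lemma C.1 (Variance).** *Let $\tau(f)\le\tau$ and $T=\operatorname{tr}M(f)$. In stationarity,*

$$
\operatorname{Var}\{\operatorname{tr}H(Z_0,Z_s)\}\le C(d+T)(1+T).
$$

*Proof.* For $\lambda\ge0$ we have $1\le3\lambda+(1-\lambda)^2/(1+\lambda)$. Integrating against $\sum_j\mu_{e_j}$ and using (9)–(10) gives

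$$
b^2:=d+\mathbb E|Z_0|^2\le C(d+T).
$$

Put $Y=|Z_0|-\mathbb E|Z_0|$. The Poincaré inequality implies that all moments are finite. Applied to $|Z_0|^2$, $Y$ and $Y^2$, it gives $\operatorname{Var}|Z_0|^2\le4\tau b^2$ and $\mathbb EY^4\le5\tau^2$.

Solving (1) gives $Z_s=e^{-s}Z_0+G+A$. Here $G$ is centered Gaussian, independent of $Z_0$, with covariance at most $I_d$, and

$$
A=\int_0^se^{t-s}\nabla\log f(Z_t)\,dt.
$$

Although $\nabla\log f$ is uncontrolled, Itô's formula and (11) yield

$$
e^sA=w(Z_0)-e^sw(Z_s)+2\int_0^se^tw(Z_t)\,dt+\sqrt2\int_0^se^tW(Z_t)\,dB_t .
$$

Hence $\mathbb E|A|^2\le C\Theta^2\le CT$. Also $|A|\le|Z_0|+|Z_s|+|G|$, so $\mathbb E|A|^4\le Cb^4$. Since $|Z_0|^2\le2b^2+2Y^2$,

$$
\mathbb E(Z_0^\top A)^2\le2b^2\,\mathbb E|A|^2+2(\mathbb EY^4\,\mathbb E|A|^4)^{1/2}\le Cb^2(1+T).
$$

Finally, $\mathbb E(Z_0^\top G)^2\le b^2$. These bounds control each random term of

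$$
\operatorname{tr}H(Z_0,Z_s)=sd-s|Z_0|^2+e^sZ_0^\top G+e^sZ_0^\top A. \qquad∎
$$

*Proof of the upper bound in Theorem 5.1.* In stationarity, correlations between disjoint pairs decay geometrically. So Lemma C.1 gives $\operatorname{Var}T_j\le C(d+T)(1+T)/p$.

For $f=1$ we have $T=0$, and Chebyshev's inequality gives $\mathbb E\xi_j\le Cd/(p\kappa^4)\le1/4$. For $f\in\mathcal F(\tau,\kappa)$ we have $T\ge c_1\kappa^2$, so in stationarity

$$
\mathbb P(\xi_j=0)\le\frac{C(d+T)(1+T)}{pT^2}\le\frac{Cd}{p\kappa^4}\le\frac14.
$$

Let $j_0=\lfloor\eta/m\rfloor$. The blocks $j\le j_0$ are stationary with $f=1$. The blocks $j\ge j_0+3$ begin at least $m$ steps after the change. By then, the $\chi^2$ divergence of the current law from $\pi_f$ is at most

$$
e^{-2sm/\tau}\int f^{-1}d\gamma\le e^{\tau d-2sm/\tau}\le1.
$$

By Cauchy–Schwarz, an event determined by these blocks, with stationary probability $x$, has actual probability at most $\sqrt{2x}$.

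Let $h\ge1$. If $\widehat\jmath=j_0-h$, the $h$ bits ending at $j_0$ have average at least $1/2$. If $\widehat\jmath=j_0+2+h$, the $h$ bits starting at $j_0+3$ have average at most $1/2$. By Lemma B.1, each event has probability at most $Ce^{-ch}$. Thus $\mathbb E|\widehat\jmath-j_0|\le C$ and $\mathbb E|\widehat\eta-\eta|\le Cm$. The error is also at most $n$. ∎

## D Minimax lower bound by homogenization

### D.1 Checkerboard densities

Let $z$ be a smooth 1-periodic function with $|z|\le1$ and $z(-y)=z(y+\frac12)=-z(y)$. Put $\zeta(y)=\prod_{j=1}^dz(y_j)$, and write $\langle\cdot\rangle$ for the average over the unit torus. Take $z$ close enough to a square wave that $\langle|\zeta|\rangle\ge3/4$. For $a=4\kappa\le1/2$, define

$$
f_N^\pm(x)=1\pm a\zeta(Nx).
$$

By oddness these are densities relative to $\gamma$, and they take values in $[1/2,3/2]$. As $N\to\infty$, they converge weak-$*$ to $1$ in $L^\infty$. Their total variation distance from $\gamma$ tends to $a\langle|\zeta|\rangle/2>\kappa$. So $f_N^\pm\in\mathcal F(3,\kappa)$ for large $N$.

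We use the classical periodic homogenization theorem (Jikov, Kozlov and Oleinik, 1994, Chapters 1 and 5). For smooth, positive and periodic $\omega$, define the symmetric matrix $\Sigma$ by

$$
v^\top\Sigma v=\min_{\chi\ \mathrm{periodic}}\langle\omega|v+\nabla\chi|^2\rangle .
$$

Suppose $u_N\rightharpoonup u$ in $H^1_{\rm loc}$ and $\operatorname{div}\{\omega(Nx)\nabla u_N\}$ is bounded in $L^2_{\rm loc}$. The theorem states that $\omega(Nx)\nabla u_N\rightharpoonup\Sigma\nabla u$ in $L^2_{\rm loc}$.

The functions $\omega=1\pm a\zeta$ are translates of each other. Each is invariant under coordinate permutations and under the reflections $y_j\mapsto\frac12-y_j$. They therefore share one effective matrix, of the form $\Sigma=\sigma I_d$. We claim that

$$
1-2a^2/d\le\sigma\le1. \tag{15}
$$

Taking $\chi=0$ gives the upper bound. For a periodic vector field $\chi$, put $b^2=\langle\|\nabla\chi\|_{\mathrm F}^2\rangle$. Fourier expansion gives $\langle(\operatorname{div}\chi)^2\rangle\le b^2$, so

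$$
\langle\omega\|I_d+\nabla\chi\|_{\mathrm F}^2\rangle=d\pm2a\langle\zeta\operatorname{div}\chi\rangle+\langle\omega\|\nabla\chi\|_{\mathrm F}^2\rangle\ge d-2ab+\tfrac12b^2\ge d-2a^2.
$$

The minimum of the left side is $d\sigma$, which proves (15).

### D.2 The limit experiment

Estimators need not be continuous, so weak convergence of the data would not give a lower bound. We prove convergence on all Borel sets.

**Lemma D.1.** *Fix $n$, $d$ and one change location $\eta$. Let each of $f_0,f_1$ be one of the sequences $1,f_N^+,f_N^-$. As $N\to\infty$, the law of $(Z_0,X_1,\dots,X_n)$ converges on every Borel set to that of a Gaussian Markov chain started from $\gamma$. Its transition operator is $Q_s$ on a segment with density $1$, and $Q_{\sigma s}$ on a segment with density $f_N^\pm$.*

*Proof.* Write $f_N=f_N^\pm$. Suppose $\phi_N\to\phi$ in $L^2(\gamma)$, and set $u_N=(1+\mathcal L_{f_N})^{-1}\phi_N$. The sequence $u_N$ is bounded in $H^1(\gamma)$, which embeds compactly in $L^2(\gamma)$. Along a subsequence it converges to some $u$, weakly in $H^1(\gamma)$ and strongly in $L^2(\gamma)$. Moreover,

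$$
\operatorname{div}(f_N\nabla u_N)=f_N(x\cdot\nabla u_N+u_N-\phi_N)
$$

is bounded in $L^2_{\rm loc}$. Thus $f_N\nabla u_N\rightharpoonup\sigma\nabla u$ locally. Passing to the limit in the weak equation identifies $u=(1+\sigma\mathcal N)^{-1}\phi$. The whole sequence therefore converges to $u$ in $L^2(\gamma)$.

By iteration, the same convergence holds for polynomials in the resolvent. On $[0,\infty]$, the function $e^{-s\lambda}$ is a uniform limit of polynomials in $(1+\lambda)^{-1}$. The norms of $L^2(\pi_{f_N})$ and $L^2(\gamma)$ are uniformly equivalent. Hence

$$
e^{-s\mathcal L_{f_N}}\phi_N\to Q_{\sigma s}\phi\quad\text{in }L^2(\gamma).
$$

Multiplication by a bounded measurable function preserves this convergence. Applying it once per transition proves the lemma for measurable rectangles.

It remains to show that the joint densities $\Lambda_N$, relative to $\gamma^{\otimes(n+1)}$, are uniformly integrable. Put $X_0=Z_0$. Then $\Lambda_N\le(3/2)^{n+1}\prod_ik^{(i)}(X_{i-1},X_i)$, where $k^{(i)}$ is the $i$th transition kernel relative to its stationary law. The law of $X_{i-1}$ is at most three times that stationary law. So (14) bounds $\mathbb E\,k^{(i)}(X_{i-1},X_i)$ uniformly in $N$.

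Markov's inequality now gives $\sup_N\mathbb P(\Lambda_N>x)\to0$ as $x\to\infty$, which is uniform integrability. Every Borel set can be approximated in $\gamma^{\otimes(n+1)}$-measure by finite unions of rectangles, and the lemma follows. ∎

*Proof of the lower bounds in Theorem 5.1.* We may assume that the estimator takes values in $[0,n]$. Take $f=f_N^+$. By Lemma D.1, the risk at each $\eta$ converges to the risk in the Gaussian chain. It suffices to bound the latter.

In that chain, every observation has law $\gamma$. The coordinates are independent autoregressions whose coefficient changes from $e^{-s}$ to $e^{-\sigma s}$. Both coefficients lie in $[e^{-s},e^{-s/2}]$. By the Gaussian divergence formula and (15), moving the change by $h$ steps gives

$$
\mathrm{KL}\le Chd(1-\sigma)^2\le Ch\kappa^4/d.
$$

Compare $\eta=n$ with $\eta=n-h$, where $h=\min\{n,\lceil d\kappa^{-4}\rceil\}$. Le Cam's two-point bound and the inequality $1-\mathrm{TV}\ge\frac12e^{-\mathrm{KL}}$ show that one of the two risks is at least $\frac h4e^{-C}$.

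For independent observations, the joint density at $\eta=0$ is $\prod_if_N^+(x_i)$. It converges weak-$*$ to $1$, which is the density at $\eta=n$. In the limit, the two risks sum to $\mathbb E\widehat\eta+\mathbb E(n-\widehat\eta)=n$. ∎

## E Multiple changes and refinement

Say that block $j$ has *type $k$* if $\mathcal B_j\subset(\eta_k,\eta_{k+1}]$.

**Lemma E.1 (One comparison).** *Fix blocks $j<j'$ that both have a type. With probability at least $1-\delta/(10n)$, the output of $\mathrm{Compare}(j,j')$ satisfies the following. If the types agree, then $\widehat D\le\kappa/16$. If the types are $k-1$ and $k$, then $\widehat D>\kappa/2$ and*

$$
\pi_{k-1}(\widehat S)+\kappa_k/4\le\widehat\mu\le\pi_k(\widehat S)-\kappa_k/4. \tag{16}
$$

*Proof.* Each retained pair is preceded by $g-1$ transitions of its own block. Apply Lemma B.2 once per pair. At a total variation cost of $4p\beta\le\delta/(100n)$, we may treat the $4p$ retained pairs as independent stationary pairs.

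Since $\pi_k\le L\gamma$, the variable $v^\top H(X_{i-1},X_i)v$ has sub-exponential norm at most $C$ for every unit vector $v$. Use Bernstein's inequality and a $1/4$-net of the sphere of size $9^d$. Outside probability $\delta/(50n)$, both empirical matrices are within

$$
C\sqrt{(d+\ell)/p}\le\theta
$$

of their means in operator norm. By Weyl's inequality and (6), both population matrices then satisfy $v^\top Mv\le3\theta$ for all unit $v\perp E$.

The family $\mathcal S$ depends only on the first $p$ pairs of each block, and

$$
\log|\mathcal S|\le C\{q\log(2/\kappa)+\kappa^{-r-1}\}.
$$

Since $q\le d$, (5) gives $p\ge C\kappa^{-2}(\log|\mathcal S|+\ell)$ with $C$ as large as needed. Condition on $\mathcal S$ and apply Hoeffding's inequality. Outside probability $\delta/(50n)$, both empirical laws are within $\kappa/32$ of their population laws on every set in $\mathcal S$. This proves the claim for equal types.

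Now let the types be $k-1$ and $k$. For small $c_2$, Theorem 2.1(d) gives $D_r^E(f_{k-1},f_k)\ge\kappa_k-\kappa/8$.

Take any admissible $(U,\psi)$ with $U\in\mathcal U(E)$. Let $U'$ be a nearest net point, and let $\bar\psi$ equal, on each cell, one value taken by $\psi$ there. Then

$$
\int|\psi(U^\top x)-\bar\psi(U'^\top x)|\,d\gamma\le\varepsilon+\sqrt r\,\varepsilon+\varepsilon .
$$

The three terms come from the net, the cubes and the outer cell. The function $\bar\psi$ is a convex combination of indicators of unions of cells, and $\mathcal S$ is closed under complements. Hence

$$
\max_{S\in\mathcal S}(\pi_k-\pi_{k-1})(S)\ge D_r^E(f_{k-1},f_k)-2L(2+\sqrt r)\varepsilon\ge3\kappa_k/4.
$$

It follows that $\widehat D\ge11\kappa_k/16$ and $(\pi_k-\pi_{k-1})(\widehat S)\ge5\kappa_k/8$. Since $\widehat\mu$ is within $\kappa/32$ of the population midpoint, (16) holds. ∎

*Proof of Theorem 5.2.* Let $j_k=\lceil\eta_k/m\rceil$. Every block other than the $j_k$ has a type. Since $\Delta\ge6m$, the $j_k$ are at least six apart and lie in $[6,J-5]$.

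Apply Lemma E.1 to all pairs $(j-1,j+1)$ whose blocks have types. Apply it also to the pairs $(j-2,j+3)$ with $j\in\{j_k-1,j_k\}$. These are at most $n$ deterministic pairs, so all the conclusions hold outside probability $\delta/10$.

On this event, each $j_k$ is flagged, and no index at distance two or more from every $j_k$ is flagged. There are thus exactly $K$ runs, and the $k$th begins at $j_k-1$ or $j_k$.

Fix $k$ and either of these two values of $j$. The window $\mathcal B_j\cup\mathcal B_{j+1}$ contains $\eta_k$. Blocks $j-2$ and $j-1$ have type $k-1$, and blocks $j+2$ and $j+3$ have type $k$.

Apply Lemma B.2 across blocks $j-1$ and $j+2$. At a total variation cost of $2\beta$, we may treat the window as independent of blocks $j-2$ and $j+3$, and as started from $\pi_{k-1}$. It is then stationary up to $\eta_k$. After $\eta_k$, its law is at most $L^2$ times the stationary law for $f_k$.

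Condition on a pair $(\widehat S,\widehat\mu)$ satisfying (16). If the minimizer in (7) is $\eta_k+h$ with $h\ge1$, then

$$
\sum_{i=\eta_k+1}^{\eta_k+h}\{\mathbf 1_{\widehat S}(X_i)-\pi_k(\widehat S)\}\le-h\kappa_k/4.
$$

If it is $\eta_k-h$, then

$$
\sum_{i=\eta_k-h+1}^{\eta_k}\{\mathbf 1_{\widehat S}(X_i)-\pi_{k-1}(\widehat S)\}\ge h\kappa_k/4.
$$

By Lemma B.1, the probability that (16) holds and the error exceeds $h_k$ is at most $Ce^{-c\kappa_k^2h_k}+2\beta$. Take $h_k=C\kappa_k^{-2}\log(2K/\delta)$ and sum over the $2K$ choices of $(k,j)$. The total failure probability is at most $\delta$.

Each matrix and its eigendecomposition cost $O(pd^2+d^3)=O(md^2)$, as does projecting the retained observations onto $E$. Each net point then costs $O(pq)$, because there are $O(p)$ cells. Summing over the $O(n/m)$ comparisons gives the stated operation count. ∎

## F Lower bounds for unknown densities

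*Proof of Theorem 5.3.* For a unit vector $v$, let $f_v\propto\exp\{a\cos(v^\top x)\}$. Then $e^{-2a}\le f_v\le e^{2a}$, and

$$
b_v(x):=\nabla\log f_v(x)=-av\sin(v^\top x).
$$

The derivative in $a$ of the mean of $\cos(v^\top x)$ is its variance, which is bounded below for $a\le1$. The test function $(1+\cos)/2$ thus gives $D_r(1,f_v)\ge ca$. Choose $a=C\kappa$ so that $D_r(1,f_v)\ge\kappa$, and take $\kappa$ small enough that $a\le1/10$.

*(a)* Let the null be $f\equiv1$. Under the alternative, the density changes to $f_v$ at $n-\Delta$, with $v$ uniform on the sphere. Reveal the whole path, which can only help the test, and let $\Lambda_v$ be the likelihood ratio.

Fix $v,v'$ and put $\rho=v^\top v'$. Girsanov's formula gives

$$
\mathbb E_0\Lambda_v\Lambda_{v'}=\widetilde{\mathbb E}\exp\Bigl\{\lambda\int_0^{s\Delta}V(Z_t)\,dt\Bigr\},\qquad\lambda=\frac{a^2\rho}2,\quad V(x)=\sin(v^\top x)\sin(v'^\top x).
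$$

Under $\widetilde{\mathbb E}$, the path starts from $\gamma$ and follows (1) with $\tilde f\propto f_vf_{v'}$. Its stationary law $\tilde\pi$ satisfies $\gamma\le e^{4a}\tilde\pi$, and $\tau(\tilde f)\le e^{4a}$.

The function $y\mapsto\sin(y)e^{a\cos y}$ is odd and bounded. Its Hermite expansion therefore gives $|\bar V|\le C|\rho|$, where $\bar V=\mathbb E_{\tilde\pi}V$. For $\|u\|_{L^2(\tilde\pi)}=1$,

$$
\Bigl|\int(V-\bar V)u^2\,d\tilde\pi\Bigr|=\Bigl|\int(V-\bar V)\{u^2-(\mathbb E_{\tilde\pi}u)^2\}\,d\tilde\pi\Bigr|\le4\sqrt{\operatorname{Var}_{\tilde\pi}u}.
$$

With the Poincaré inequality, this bounds the top of the spectrum of $\lambda V-\mathcal L_{\tilde f}$ by $\lambda\bar V+C\lambda^2\le Ca^2\rho^2$. The Feynman–Kac formula yields

$$
\mathbb E_0\Lambda_v\Lambda_{v'}\le e^{4a}\exp(C\Delta a^2\rho^2).
$$

For independent uniform $v,v'$, the even moments of $\rho$ are at most those of $N(0,1/d)$. So the mixture alternative satisfies

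$$
1+\chi^2\le e^{4a}(1-2C\Delta a^2/d)^{-1/2}\le2
$$

when $\Delta\le cd\kappa^{-2}$. Its total variation distance from the null is then at most $1/2$.

*(b)* Use one fixed $f_v$, with the change at $\Delta$ or at $\Delta+h$, where $h=\lceil\kappa^{-2}\rceil$. Since $|b_v|\le a$, Girsanov's formula gives $\mathrm{KL}\le sha^2/4\le C$. Le Cam's bound gives risk at least $ch$.

*(c)* Take $f_0=f_N^-$ and $f_1=f_N^+$ from Appendix D. Their total variation distance exceeds $\kappa$ for large $N$. By Lemma D.1, the limiting law of the data does not depend on the change location. The limiting risks at $\Delta$ and $n-\Delta$ therefore sum to at least $n-2\Delta$. ∎
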